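# The optimal angle and an exact consistency criterion for the naive canonical direction in a high dimension low sample size context

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 62H20, 62C12

**Keywords:** Canonical correlations; Consistency; Empirical Bayes; High Dimension Low Sample Size; Naive Bayes rule

**Abstract.** This paper studies estimation of the leading eigenvector of the naive canonical correlation matrix for two normal classes. Tamatani, Koch and Naito proved that the sample eigenvector is HDLSS consistent when the signal per variable diverges, and found its limiting angle when that signal has a positive limit. We determine the smallest angle that can be achieved for each configuration of standardized mean differences, with no sparsity assumption and with unknown, unrestricted variances. One estimator attains this angle for all configurations. It yields an explicit necessary and sufficient condition for HDLSS consistency, which can hold even when the signal per variable is exponentially small. The largest eigenvalue of the correlation matrix need only be $o(d)$, and this order cannot be improved. The dimension may grow faster than exponentially in the sample size.

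## 1. Introduction

Let $C_1$ and $C_0$ be $d$-dimensional normal classes with means $\mu_1,\mu_0$ and common covariance matrix $\Sigma=(\sigma_{jk})$. Put $\alpha=\mu_1-\mu_0$, $D=\operatorname{diag}\Sigma$ and $R=D^{-1/2}\Sigma D^{-1/2}$. The eigenvector of the naive canonical correlation matrix and the direction of the naive Bayes rule are

$$
\tilde p=\frac{D^{-1/2}\alpha}{\|D^{-1/2}\alpha\|},\qquad \tilde b_{NB}=\frac{D^{-1}\alpha}{\|D^{-1}\alpha\|}. \tag{1}
$$

We ask how well these directions can be estimated from samples of sizes $n_1$ and $n_0$ in a high dimension low sample size (HDLSS) setting. Write $n=n_0+n_1$ and $m=n_0n_1/n$, and define the signal per variable by

$$
s=m\,\alpha^\top D^{-1}\alpha/d. \tag{2}
$$

Bickel and Levina [3] and Fan and Fan [8] analyze the error probability of the naive Bayes rule. Tamatani, Koch and Naito [18] study the directions themselves, using the angle criterion of Jung and Marron [14]. They assume $\log d=o(n)$, comparable class sizes and bounded $\lambda_{\max}(R)$. In the notation (2), their main results say that the sample version $\hat p$ of $\tilde p$ is consistent if $s\to\infty$, and give its nonzero limiting angle if $s$ has a finite positive limit. A multi-class extension appears in [19]. These results concern the sample eigenvectors only. They leave open when consistent estimation is possible, and which angle is best when it is not.

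The closest results elsewhere belong to compound decision theory [17]. For independent normal observations with known variance, Brown and Greenshtein [5] and Jiang and Zhang [13] approach the risk of the best coordinatewise rule; the ratio optimality in [13] requires a total risk of larger order than $(\log d)^5$. Greenshtein and Ritov [10] and Liang and Han [16] compare that rule with the best permutation equivariant rule, under boundedness or tail conditions on the means. Recent work treats correlated normal errors [11], approximately normal errors [6] and unknown variances [21]. For classification, Greenshtein and Park [9] use empirical Bayes estimators, and Ingster, Pouet and Tsybakov [12] find sharp boundaries in sparse models.

The angle presents two further difficulties. First, all squared errors must be negligible relative to the total signal $ds$, which can be of order $\log d$ at the boundary of consistency. Second, when $\log(1/s)$ is comparable to $n$, estimation of the variances moves this boundary to first order, so $t$-statistics cannot be treated as normal.

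The aims of this paper are to find the optimal angle in the presence of both difficulties, to attain it with a single estimator, and to characterize consistency. The criterion which replaces $s\to\infty$ is

$$
\sum_{j=1}^d\tilde p_j^2\,\Phi\!\left(\frac{\sqrt{m/\sigma_{jj}}\,|\alpha_j|-\tau}{\sqrt{1+\tau^2/(2n-4)}}\right)\to1,
\qquad \tau^2=(n-2)\big(s^{-2/(n-4)}-1\big)_+ ,
$$

where $\Phi$ is the standard normal distribution function.

Section 2 describes the setting and an oracle direction, and Section 3 constructs the estimator. Section 4 contains the main results, Theorems 2–4. Section 5 transfers them to the naive Bayes direction, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Naive canonical correlations and $t$-statistics

### 2.1. The empirical setting

Let $\hat\alpha$ be the difference of the sample means, and let $\hat\Sigma$ be the pooled sample covariance matrix with $\nu=n-2$ degrees of freedom. Define $\hat D$, $\hat R$, $\hat p$ and $\hat b_{NB}$ by substitution. Put

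$$
\beta=\sqrt m\,D^{-1/2}\alpha,\qquad T=\sqrt m\,\hat D^{-1/2}\hat\alpha .
$$

Then $\tilde p=\beta/\|\beta\|$, $\hat p=T/\|T\|$ and $s=\|\beta\|^2/d$. The entries of $T$ are the two-sample $t$-statistics:

$$
T_j=U_j/S_j,\qquad U=\beta+Z,\qquad Z\sim N_d(0,R),\qquad \nu S_j^2=\nu\hat\sigma_{jj}/\sigma_{jj}\sim\chi^2_\nu , \tag{3}
$$

where $(S_1,\dots,S_d)$ is independent of $Z$.

### 2.2. An oracle direction

Let $B$ be a uniformly chosen entry of $\beta$, multiplied by an independent random sign. Take $Z_\circ\sim N(0,1)$ and $\nu S_\circ^2\sim\chi_\nu^2$, with $B,Z_\circ,S_\circ$ independent. Put $U_\circ=B+Z_\circ$ and $T_\circ=U_\circ/S_\circ$. Note that $EB^2=s$. With scalar functions acting on vectors entrywise, define

$$
\eta(t)=E[B\mid T_\circ=t],\qquad V=\frac{\|\eta(T)\|}{\|\beta\|},\qquad \varrho^2=EV^2=\frac{E\,\eta(T_\circ)^2}{s}. \tag{4}
$$

The vector $\eta(T)$ is available to an oracle who knows the numbers $|\beta_j|$ but not their order. We shall see that $V$ is asymptotically the best achievable cosine.

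For explicit formulas, put

$$
q(t)=\frac{\nu-2}{2}\log\Big(1+\frac{t^2}{\nu}\Big),\qquad \tau^2=\nu\big(s^{-2/(\nu-2)}-1\big)_+,\qquad \omega^2=1+\frac{\tau^2}{2\nu}, \tag{5}
$$

so that $q(\tau)=\log(1/s)$ when $s\le1$. Finally, let

$$
K=\sum_{j=1}^d\tilde p_j^2\,\Phi\Big(\frac{|\beta_j|-\tau}{\omega}\Big). \tag{6}
$$

## 3. Feature selection and shrinkage

Let $\phi_h$ be the $N(0,h^2)$ density, and let $\|\cdot\|_F$ be the Frobenius norm. The function $\Psi(t)=\{2+q(t)\}^2e^{-q(t)}$ decreases from $4$ to $0$ on $[0,\infty)$.

**Construction of $\hat p^*$**

*Step 1.* Calculate $\hat\gamma=\|\hat R\|_F/d+n^{-1/4}$. Let $h$ be the largest of $2^{-1},2^{-2},\dots$ which does not exceed $\hat\gamma^{1/10}$. Put $\delta=h^{1/6}$ and $L=\{\log(1/h)\}^{1/4}$.

*Step 2.* Calculate

$$
\hat f(x)=\frac1{2d}\sum_{j=1}^d\{\phi_h(x-T_j)+\phi_h(x+T_j)\},\qquad \hat\beta^E_j=T_j+\frac{\hat f'(T_j)}{\hat f(T_j)+h}. \tag{7}
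$$

*Step 3.* Let $\hat\tau$ be the smallest $t\in\{|T_1|,\dots,|T_d|\}$ such that $t\ge L$ and

$$
\sum_{j=1}^dT_j^2\,\mathbf 1\{|T_j|\ge t\}\ge d\,\Psi(t). \tag{8}
$$

Take $\hat\tau=\infty$ if there is no such $t$. Put $\hat\beta^H_j=T_j\mathbf 1\{|T_j|\ge\hat\tau\}$. Let $\hat p^H=\hat\beta^H/\|\hat\beta^H\|$ if $\hat\beta^H\neq0$, and $\hat p^H=\hat p$ otherwise.

*Step 4.* Put $\hat p^*=\hat\beta^E/\|\hat\beta^E\|$ if $\|\hat\beta^E\|^2\ge d\delta$, and $\hat p^*=\hat p^H$ otherwise.

Step 2 is a regularized form of the kernel rule of [5]. The idea of switching between an empirical Bayes rule and a threshold rule is due to Zhang [20]. Step 3 ranks the variables by $|T_j|$, as the FAIR method of [8] does. Its stopping rule resembles false discovery rate thresholding [1], with a logarithmic allowance for dependence in the spirit of [2]. However, (8) compares sums of squares rather than counts.

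## 4. Asymptotics for the eigenvector

All parameters may depend on $n$.

**Definition 1.** The angle between unit vectors $u$ and $v$ is $\angle(u,v)=\arccos(u^\top v)$. A unit vector estimator $\check p$ is *HDLSS consistent* if $\check p^\top\tilde p\to1$ in probability.

**Condition A.** The observations are independent and normal as in Section 1, with $n_0,n_1\ge1$, $\alpha\ne0$ and all $\sigma_{jj}>0$. Moreover, $n\to\infty$ and $d\to\infty$.

**Condition B.** $\lambda_{\max}(R)=o(d)$.

**Condition C.** $\log\log(3+1/s)=o(\sqrt n)$.

*Remarks on Condition C.* The condition is automatic if $\liminf s>0$, as in Theorems 1 and 2 of [18], and the growth of $d$ is then unrestricted. Whenever $\|\beta\|\ge1$, it follows from $\log\log d=o(\sqrt n)$.

### 4.1. Asymptotic behavior of $\hat p$

We first record the behavior of the sample eigenvector under these weaker conditions.

**Theorem 1.** *Suppose that Conditions A and B hold. Then*

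$$
\hat p^\top\tilde p=\sqrt{s/(1+s)}+o_P(1).
$$

*Hence $\hat p$ is HDLSS consistent if and only if $s\to\infty$. Sufficiency does not require Condition B.*

In the notation of [18], let $\alpha^\top D^{-1}\alpha\sim C_d$, $d/(n_0C_d)\to\kappa$ and $n_1/n\to1/\xi$. Then $s\to1/(\kappa\xi)$, and we recover their limit $(1+\kappa\xi)^{-1/2}$.

### 4.2. Asymptotic behavior of $\hat p^*$

**Theorem 2.** *Suppose that Conditions A–C hold. Then*

$$
\hat p^{*\top}\tilde p=V+o_P(1),\qquad E(\hat p^{*\top}\tilde p)^2=\varrho^2+o(1). \tag{9}
$$

*Moreover:*

*(i) if $\liminf s>0$, then $V=\varrho+o_P(1)$ and $\varrho^2\ge s/(1+s)-o(1)$;*

*(ii) if $s\to0$, then $V^2=\sum_j\tilde p_j^2\,\mathbf 1\{|T_j|>\tau\}+o_P(1)$ and $\varrho^2=K+o(1)$.*

Thus $\hat p^*$ is asymptotically never worse than $\hat p$. To compare it with all other estimators, we use the parameter space

$$
\Gamma(\beta)=\big\{(\mu_1,\mu_0,\Sigma):\ \Sigma\text{ is diagonal and }\sqrt m\,D^{-1/2}\alpha=G\beta\text{ for a signed permutation matrix }G\big\}.
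$$

The quantities $\eta,\varrho,s$ and $K$ are constant on $\Gamma(\beta)$. Competing estimators may depend on $\Gamma(\beta)$, and so may use the oracle's knowledge.

Call $\check p$ *equivariant* if it changes to $G\check p$ when each observation $X$ is replaced by $GWX+c$. Here $G$ is any signed permutation matrix, $W$ is any positive diagonal matrix and $c\in\mathbb R^d$. Both $\hat p$ and $\hat p^*$ are equivariant.

**Theorem 3.** *Suppose that Conditions A and C hold. For every estimator $\check p$ there is a sequence of parameters in $\Gamma(\beta)$ along which*

$$
\angle(\check p,\tilde p)\ge\angle(\hat p^*,\tilde p)-o_P(1). \tag{10}
$$

*If $\check p$ is equivariant, then (10) holds along every sequence in $\Gamma(\beta)$.*

The two angles in (10) are computed from the same sample, so the comparison applies also when their limits are random.

**Theorem 4.** *Suppose that Conditions A–C hold. The following are equivalent.*

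*(a) $K\to1$.*

*(b) $\hat p^*$ is HDLSS consistent.*

*(c) Some estimator is HDLSS consistent along every sequence in $\Gamma(\beta)$.*

In words, consistency is possible exactly when almost all of $\|\beta\|^2$ comes from entries which exceed $\tau$ by many multiples of $\omega$. If $s\to0$ and $\log(1/s)=o(n^{2/3})$, then $\tau=\sqrt{2\log(1/s)}+o(1)$ and $\omega\to1$. For smaller $s$, (5) accounts for the estimation of the variances.

To see the size of the gain, let $n_0=n_1$. Suppose that $k$ entries of $D^{-1/2}\alpha$ equal a fixed $a>0$ and the others vanish. By Theorem 1, $\hat p$ is consistent only if $d/k=o(n)$. If $n^{-1}\log(d/k)\to c<\infty$, then $\tau^2/n\to e^{2c}-1$. Hence $\hat p^*$ is consistent whenever $c<\frac12\log(1+a^2/4)$.

Theorem 2 also describes the boundary itself. Suppose that only $\beta_1$ is nonzero and $(|\beta_1|-\tau)/\omega\to x\in\mathbb R$. Then the limiting optimal angle is $0$ with probability $\Phi(x)$, and $\pi/2$ otherwise.

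The next result shows that the order in Condition B is sharp.

**Proposition 5.** *Fix $c\in(0,1)$ and sequences $n_0,n_1,d$ as in Condition A. Every estimator fails to be HDLSS consistent along some parameter sequence which satisfies Conditions A and C, $K\to1$ and $\lambda_{\max}(R)\le cd$ for large $d$.*

## 5. Asymptotics for the direction of discrimination

Theorem 5 of [18] places the angle between $\hat b_{NB}$ and $\tilde b_{NB}$ between two bounds. Its exact value depends on $s_b=m\,\alpha^\top D^{-2}\alpha/\operatorname{tr}D^{-1}$. We call the variances *comparable* if $\max_j\sigma_{jj}/\min_j\sigma_{jj}$ is bounded.

**Theorem 6.** *Suppose that Condition A holds. Assume either that $s_b\to\infty$, or that Condition B holds and the variances are comparable. Then*

$$
\hat b_{NB}^\top\tilde b_{NB}=\sqrt{s_b/(1+s_b)}+o_P(1).
$$

Now put $\hat b^*=\hat D^{-1/2}\hat p^*/\|\hat D^{-1/2}\hat p^*\|$. We measure the quality of a direction $v$ by

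$$
\operatorname{eff}(v)=\frac{v^\top\alpha}{\sqrt{v^\top Dv\;\alpha^\top D^{-1}\alpha}} .
$$

Its square is the naive Fisher criterion $(v^\top\alpha)^2/v^\top Dv$, divided by the maximum of that criterion.

**Corollary 7.** *Suppose that Conditions A–C hold and $\log d=o(n)$. Then $\operatorname{eff}(\hat b^*)=V+o_P(1)$. Every estimator $\check b$ satisfies $\operatorname{eff}(\check b)\le\operatorname{eff}(\hat b^*)+o_P(1)$ along some sequence in $\Gamma(\beta)$. If the variances are comparable, then $\hat b^*$ is HDLSS consistent with $\tilde b_{NB}$ if and only if $K\to1$.*

## 6. Discussion

The condition $s\to\infty$ characterizes consistency of the sample eigenvector, whereas $K\to1$ characterizes the possibility of consistent estimation. When consistency fails, Theorems 2 and 3 identify the best angle.

The lower bound uses independent variables with unrestricted variances. For a particular correlated model, or with prior information on the variances, a smaller angle may be possible. However, $\varrho$ does not depend on $R$. Theorems 2 and 3 therefore show that $\varrho^2+o(1)$ is the maximin value of $E(\check p^\top\tilde p)_+^2$ over all parameters with the given unordered $|\beta_j|$ and with $\lambda_{\max}(R)\le b_d$, for any $1\le b_d=o(d)$.

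Normality is used for the tails and the likelihood ratio of the $t$-statistics. We do not know whether Condition C can be removed. The exponents in Step 1 were chosen to keep the proofs short, and we make no claim about finite sample performance.

## Appendix

Throughout, $n$ is large, and $c,C$ denote positive absolute constants unless specified otherwise. To prove a convergence statement we may pass to subsequences, and we do so when distinguishing cases. For an index set $A$, the vector $\beta_A$ has entries $\beta_j\mathbf 1\{j\in A\}$.

For real $b$, the symbols $P_b$ and $E_b$ refer to the scalar model of Section 2.2 with $B$ replaced by $b$. Let $f_b$ be the corresponding density of $T_\circ$, and put $\bar F(t)=P_0(|T_\circ|\ge t)$. We use the following facts.

If $F(-b,-u,y)=F(b,u,y)$, then by the definition of $B$,

$$
E\sum_jF(\beta_j,U_j,S_j)=d\,EF(B,U_\circ,S_\circ). \tag{11}
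$$

The Gaussian Poincaré inequality [4, Theorem 3.20] gives, for $Y$ normal with covariance $\Omega$ and $F$ Lipschitz with constant $a$,

$$
\operatorname{Var}F(Y)\le a^2\lambda_{\max}(\Omega). \tag{12}
$$

If $F\ge0$, then $EF(Y)$ and $\{EF(Y)^2\}^{1/2}$ differ by at most the standard deviation.

From $ES_\circ^{-2}=\nu/(\nu-2)$ and $ES_\circ^{-4}=\nu^2/\{(\nu-2)(\nu-4)\}$ we obtain

$$
E(S_\circ^{-i}-1)^2\le C/\nu\ \ (i=1,2),\qquad E_b(T_\circ-b)^2\le C(1+b^2/\nu),\qquad E_bT_\circ^4\le C(1+b^4). \tag{13}
$$

Kruskal [15] proved that $f_b(t)/f_{b'}(t)$ increases in $t\in\mathbb R$ when $b>b'$. Also $f_{-b}(-t)=f_b(t)$. Consequently $\eta$ is odd and nondecreasing. By symmetry and unimodality of the normal law, $P_b(|T_\circ|\ge t)\ge\bar F(t)$.

Finally, $s\le sES_\circ^{-1}=E[BT_\circ]=E[\eta(T_\circ)T_\circ]$. The Cauchy–Schwarz inequality therefore gives

$$
\varrho^2\ge\frac{\nu-2}{\nu}\,\frac{s}{1+s}. \tag{14}
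$$

**Proof of Theorems 1 and 6.** Let $W$ be a positive diagonal matrix and let $i\in\{1,2\}$. Put $v=W(U_j/S_j^i)_{j\le d}$ and

$$
N^2=E\|WU\|^2=\|W\beta\|^2+\operatorname{tr}W^2.
$$

By (13), $\|v-WU\|=o_P(N)$. If $\lambda_{\max}(WRW)=o(N^2)$, then (12) gives

$$
\|WU\|=N+o_P(N),\qquad (WU)^\top W\beta/\|W\beta\|=\|W\beta\|+o_P(N).
$$

The cosine between $v$ and $W\beta$ is then $\|W\beta\|/N+o_P(1)$.

Take $(W,i)=(I_d,1)$ for Theorem 1 and $(W,i)=(D^{-1/2},2)$ for Theorem 6. In each stated case, the eigenvalue requirement follows from

$$
\lambda_{\max}(WRW)\le\min\{\operatorname{tr}W^2,\ \lambda_{\max}(W^2)\lambda_{\max}(R)\}.\qquad\square
$$

This proof uses only the independence in (3) and $E(S_j^{-2}-1)^2\to0$. It therefore also covers the unweighted average of the two class covariance matrices in [18, Section 4], provided $\min(n_0,n_1)\to\infty$.

The proof of Theorem 2 requires four lemmas.

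**Lemma 1.** *For $t\ge0$,*

$$
(1+t^2)\bar F(t)\ge c\,e^{-q(t)}. \tag{15}
$$

*If $\nu\to\infty$ and $L\to\infty$ is deterministic, then, uniformly in $\beta\neq0$,*

$$
E\,\frac{(T_\circ-B)^2\,\mathbf 1\{|T_\circ|\ge L\}}{\Psi(|T_\circ|)+s}\to0. \tag{16}
$$

**Proof.** We have $f_0(t)=c_\nu e^{-q(t)}(1+t^2/\nu)^{-3/2}$ with $c\le c_\nu\le C$. For $t\ge1$ put $a=(1+t^2/\nu)/t\le2t$. On $[t,t+a]$,

$$
-(\log f_0)'(y)=(\nu+1)y/(\nu+y^2)\le6/a .
$$

Hence $\bar F(t)\ge e^{-6}af_0(t)$, which gives (15). For $t<1$ use $\bar F(t)\ge\bar F(1)\ge c$.

Since $t^2/(1+t^2/\nu)\le\nu\log(1+t^2/\nu)$, the formula for $f_0$ also gives $t^2f_0(t)\le C\sqrt{q(t)}\,e^{-q(t)}q'(t)$ for $t\ge0$. Therefore

$$
E_0\Big[\frac{T_\circ^2}{\Psi(|T_\circ|)};\,|T_\circ|\ge L\Big]\le C\int_{q(L)}^\infty\frac{\sqrt x}{(2+x)^2}\,dx\le\frac C{\sqrt{q(L)}}. \tag{17}
$$

We now bound the expectation in (16) given $B=b$.

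Let $|b|\le1$. The integrand is at most $g(T_\circ)$, where $g(t)=4t^2\mathbf 1\{|t|\ge L\}/\{\Psi(|t|)+s\}$. As $g$ is even,

$$
E_bg(T_\circ)=e^{-b^2/2}E_0[g(T_\circ)\cosh(bU_\circ)]\le E_0g(T_\circ)+b^2E_0[g(T_\circ)\cosh U_\circ].
$$

By (17) and $E_0[T_\circ^4\cosh U_\circ]\le C$, this is at most $Cq(L)^{-1/2}+Cb^2/(sL^2)$.

If $1<|b|\le\sqrt L$, the integrand is at most $4T_\circ^4/(sL^2)$, and (13) gives the bound $Cb^2/(sL)$. If $|b|>\sqrt L$, then (13) gives the bound $C(b^2/s)(L^{-1}+\nu^{-1})$.

Averaging over $B$ bounds (16) by $C\{q(L)^{-1/2}+L^{-1}+\nu^{-1}\}$, which tends to zero. $\square$

When $s\to0$, put $\ell=\log(1/s)$ and define $\tau_\pm>0$ by $q(\tau_\pm)=\ell\pm3\log\ell$. Let

$$
A=\{j:|T_j|>\tau\},\qquad A_+=\{j:|T_j|\ge\tau_+\},\qquad A_-=\{j:|T_j|\le\tau_-\}.
$$

Note that $\Psi(\tau)=(2+\ell)^2s$ and $\Psi(\tau_+)=o(s)$.

**Lemma 2.** *Suppose that Conditions A and C hold and $s\to0$. Then*

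$$
\sup_bP_b(\tau_-<|T_\circ|<\tau_+)\to0, \tag{18}
$$

$$
E\|\eta(T)-\beta_A\|^2=o(\|\beta\|^2), \tag{19}
$$

*and both $E\|\beta_A\|^2/\|\beta\|^2$ and $\varrho^2$ equal $K+o(1)$.*

**Proof.** Since $q(t)\le t^2/2$, we have $\tau^2\ge2\ell$ and $\tau/\omega\ge\sqrt{\min(\ell,\nu)}\to\infty$. On $[\tau/2,2\tau]$ we have $q'\ge c\tau/\omega^2$. For fixed $\varepsilon>0$ it follows that eventually

$$
|q(\tau\pm\varepsilon\omega)-\ell|\ge c\varepsilon\sqrt{\min(\ell,\nu)}.
$$

By Condition C, the right side is of larger order than $\log\ell$. Thus $\tau_\pm=\tau+o(\omega)$.

Let $t\in\{\tau_-,\tau,\tau_+\}$. The variable $\sqrt{2\nu}(S_\circ-1)$ is asymptotically standard normal and is independent of $Z_\circ$. Hence $(tS_\circ-Z_\circ-\tau)/\omega$ is asymptotically standard normal, and its distribution function converges uniformly. For $b\ge0$ we also have $P_b(T_\circ<-t)\le\bar F(t)\to0$. By symmetry, uniformly in $b\in\mathbb R$,

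$$
P_b(|T_\circ|>t)=\Phi\{(|b|-\tau)/\omega\}+o(1).
$$

This proves (18) and the formula for $E\|\beta_A\|^2$.

By (11), assertion (19) says that $E(\eta(T_\circ)-B\mathbf 1\{|T_\circ|>\tau\})^2=o(s)$. We split this expectation into three parts.

*The part $|T_\circ|\ge\tau_+$.* The conditional mean minimizes conditional squared error. This part is therefore at most $E[(T_\circ-B)^2;|T_\circ|\ge\tau_+]$, which is $o(\Psi(\tau_+)+s)=o(s)$ by (16).

*The part $\tau_-<|T_\circ|<\tau_+$.* By Jensen's inequality, it is at most $4E[B^2;\tau_-<|T_\circ|<\tau_+]$. This is $o(s)$ by (18).

*The part $|T_\circ|\le\tau_-$.* It equals $Eg(T_\circ)^2$, where $g(t)=\eta(t)\mathbf 1\{|t|\le\tau_-\}$. Monotonicity gives $\eta(t)^2\bar F(|t|)\le E\eta(T_\circ)^2\le s$. By (15) and $se^{q(\tau_-)}=\ell^{-3}$,

$$
|g(t)|\le C\ell^{-3/2}(1+|t|).
$$

It follows that $|E_bg(T_\circ)|\le C\ell^{-3/2}|b|$ for all $b$. For $|b|>1$ this is immediate. For $|b|\le1$, use the oddness of $g$ to write $E_bg(T_\circ)=e^{-b^2/2}E_0[g(T_\circ)\sinh(bU_\circ)]$, and note that $|\sinh(bu)|\le|b|\sinh|u|$. Consequently

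$$
Eg(T_\circ)^2=E[Bg(T_\circ)]\le C\ell^{-3/2}s.
$$

This proves (19). The formula for $\varrho^2$ follows by the triangle inequality in $L^2$. $\square$

**Lemma 3.** *Suppose that Conditions A–C hold and $s\to0$. Carry out Step 3 with a deterministic $L\to\infty$ such that $L\le\tau$. Then $\hat p^{H\top}\tilde p=V+o_P(1)$.*

**Proof.** By (11), (16) and Markov's inequality,

$$
\varepsilon_n:=\frac1d\sum_j\frac{(T_j-\beta_j)^2\mathbf 1\{|T_j|\ge L\}}{\Psi(|T_j|)+s}=o_P(1).
$$

As $\Psi$ decreases, simultaneously for all $t\ge L$,

$$
\sum_j(T_j-\beta_j)^2\mathbf 1\{|T_j|\ge t\}\le\varepsilon_n\{d\Psi(t)+\|\beta\|^2\}. \tag{20}
$$

Let $\hat A=\{j:|T_j|\ge\hat\tau\}$. If $\hat\tau<\infty$, then (8) and (20) give

$$
\|\hat\beta^H-\beta_{\hat A}\|^2\le\varepsilon_n(\|\hat\beta^H\|^2+\|\beta\|^2).
$$

When $\varepsilon_n<1/5$, this forces $\|\hat\beta^H\|\le2\|\beta\|$. Then (8) gives $\Psi(\hat\tau)\le4s<\Psi(\tau)$, so $\hat\tau>\tau$. Thus $\hat A\subset A$ with probability tending to one, and $\|\hat\beta^H-\beta_{\hat A}\|=o_P(\|\beta\|)$. Both statements are trivial when $\hat\tau=\infty$.

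If $A_+\not\subset\hat A$, then $t=\min_{j\in A_+}|T_j|$ lies in $[L,\hat\tau)$ and so violates (8). In that event

$$
\sum_{j\in A_+}T_j^2<d\Psi(\tau_+)=o(\|\beta\|^2),
$$

and (20) at $\tau_+$ gives $\|\beta_{A_+}\|=o_P(\|\beta\|)$. In all cases, therefore, $\|\beta_{A_+\setminus\hat A}\|=o_P(\|\beta\|)$. Also $\|\beta_{A\setminus A_+}\|=o_P(\|\beta\|)$ by (18). Hence $\|\hat\beta^H-\beta_A\|=o_P(\|\beta\|)$.

If $\emptyset\ne\hat A\subset A$, we conclude that

$$
\hat p^{H\top}\beta=\hat p^{H\top}\beta_A=\|\hat\beta^H\|+o_P(\|\beta\|)=\|\beta_A\|+o_P(\|\beta\|).
$$

On the event $\hat A=\emptyset$ we have $\|\beta_A\|=o_P(\|\beta\|)$, and $\hat p^{H\top}\tilde p=o_P(1)$ by Theorem 1. In both cases (19) completes the proof. $\square$

Put $\gamma=\|R\|_F/d+n^{-1/4}$. Since $\|R\|_F^2\le d\lambda_{\max}(R)$, Condition B gives $\gamma\to0$.

**Lemma 4.** *Suppose that Conditions A and B hold. Carry out Step 2 with a deterministic $h\asymp\gamma^{1/10}$, and put $\delta=h^{1/6}$ and $a_n=\delta\sqrt{d(1+s)}$. Then*

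$$
\|\hat\beta^E\|=\varrho\|\beta\|+O_P(a_n),\qquad \|\eta(T)\|=\varrho\|\beta\|+O_P(a_n),\qquad \hat\beta^{E\top}\tilde p=\varrho^2\|\beta\|+O_P(a_n).
$$

**Proof.** The choice of $h$ gives $\lambda_{\max}(R)\le\|R\|_F\le Ch^{10}d$ and $\nu^{-1/2}\le Ch^{20}$. By (13),

$$
E\|T-U\|^2\le Ch^{40}d(1+s). \tag{21}
$$

Let $f(x)=E\phi_1(x-B)$ be the density of $U_\circ$. Define $\bar f$ as $\hat f$, but with $U$ in place of $T$. Then $E\bar f=f*\phi_h$, and for $i=0,1$,

$$
\|\hat f^{(i)}-\bar f^{(i)}\|_\infty\le Ch^{-3}\|T-U\|/\sqrt d,\qquad \|E\bar f^{(i)}-f^{(i)}\|_\infty\le Ch^2 .
$$

The Fourier transform of $\bar f$ is $e^{-h^2y^2/2}d^{-1}\sum_j\cos(yU_j)$. By (12), the average of cosines has standard deviation at most $C|y|h^5$. Fourier inversion gives

$$
E\|\bar f^{(i)}-E\bar f^{(i)}\|_\infty\le Ch^5\int|y|^{i+1}e^{-h^2y^2/2}\,dy\le Ch^2 .
$$

Thus $\Delta:=\|\hat f-f\|_\infty+\|\hat f'-f'\|_\infty=O_P(h^2\sqrt{1+s})$.

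Put $g(x)=x+f'(x)/\{f(x)+h\}$. The Cauchy–Schwarz inequality gives $f'^2\le f$. Hence $|f'|/(f+h)\le h^{-1/2}$ and $|g'|\le C/h$. Furthermore,

$$
\left|\frac{\hat f'}{\hat f+h}-\frac{f'}{f+h}\right|=\left|\frac{\hat f'-f'}{\hat f+h}+\frac{f'}{f+h}\,\frac{f-\hat f}{\hat f+h}\right|\le2\Delta h^{-3/2}.
$$

It follows that $\|\hat\beta^E-g(T)\|=O_P(a_n)$. By (21), $E\|g(T)-g(U)\|^2\le Ca_n^2$.

Differentiating $f$ gives Tweedie's formula $\zeta(x):=E[B\mid U_\circ=x]=x+f'(x)/f(x)$. In particular, $(f'/f)(U_\circ)=-E[Z_\circ\mid U_\circ]$ has fourth moment at most $3$. Splitting at $|U_\circ|=h^{-1/3}$ and using Chebyshev's inequality, we find

$$
E\frac h{f(U_\circ)+h}\le2h^{2/3}+(1+s)h^{2/3}.
$$

Since $\zeta-g=(f'/f)\,h/(f+h)$, the Cauchy–Schwarz inequality and (11) yield $E\|g(U)-\zeta(U)\|^2\le Ca_n^2$.

Next, $\zeta(U_\circ)=E[B\mid U_\circ,S_\circ]$, so $\eta(T_\circ)=E[\zeta(U_\circ)\mid T_\circ]$. Using (11) again,

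$$
E\|\eta(T)-\zeta(U)\|^2\le E\|g(T)-\zeta(U)\|^2\le Ca_n^2 .
$$

We have now shown that $\|\hat\beta^E-g(U)\|=O_P(a_n)$ and $E\|\eta(T)-g(U)\|^2\le Ca_n^2$.

By (12), both $\|g(U)\|$ and $g(U)^\top\tilde p$ have standard deviation at most $Ch^4\sqrt d\le Ca_n$. By (11), $E\|\eta(T)\|^2=\varrho^2\|\beta\|^2$ and $E\eta(T)^\top\tilde p=\varrho^2\|\beta\|$. The three assertions follow. $\square$

**Proof of Theorem 2.** We first reduce to deterministic $h$. The entries of $\hat R$ and $R$ satisfy

$$
|\hat r_{jk}-r_{jk}|\le|S_jS_k\hat r_{jk}-r_{jk}|+|S_j^2-1|+|S_k^2-1|.
$$

Each term on the right has second moment at most $2/\nu$. Hence $\hat\gamma-\gamma=O_P(n^{-1/2})=o_P(\gamma)$. With probability tending to one, $h$ therefore takes one of three deterministic values, each of order $\gamma^{1/10}$. It suffices to treat each value separately.

Let $\mathcal E=\{\|\hat\beta^E\|^2\ge d\delta\}$. We prove the first statement of (9) on $\mathcal E$ and on its complement.

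*On $\mathcal E$.* If $s\varrho^2<\delta/4$, then $s\to0$ by (14). Lemma 4 gives $\|\hat\beta^E\|/\sqrt d\le\sqrt\delta/2+O_P(\delta)$, so $P(\mathcal E)\to0$. If $s\varrho^2\ge\delta/4$, then

$$
\frac{a_n^2}{\varrho^2\|\beta\|^2}=\frac{\delta^2(1+s)}{s\varrho^2}\le C\delta,
$$

where we use (14) when $s>1$. Lemma 4 then gives

$$
\frac{\hat\beta^{E\top}\tilde p}{\|\hat\beta^E\|}=\varrho+o_P(1),\qquad V=\varrho+o_P(1),\qquad \|\hat\beta^E\|^2=ds\varrho^2\{1+o_P(1)\}. \tag{22}
$$

*On $\mathcal E^c$.* If $s>\delta^{1/4}$, then $s\varrho^2\ge c\sqrt\delta$ by (14), and (22) gives $P(\mathcal E^c)\to0$. If $s\le\delta^{1/4}$, then $s\to0$ and $\tau^2\ge2\ell\ge L^4/12$. Thus $L\le\tau$ eventually, and Lemma 3 applies.

Statement (i) follows from (14) and (22), and statement (ii) from Lemma 2. In these two cases, $(\hat p^{*\top}\tilde p)^2$ differs by $o_P(1)$ from $\varrho^2$ and from $\|\beta_A\|^2/\|\beta\|^2$, respectively. All these quantities lie in $[0,1]$. Taking expectations, and using Lemma 2 in the second case, proves the second statement of (9). $\square$

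For the lower bound, let $\mathcal U(t)$ be the set of unit vectors $u$ such that $u_jt_j\ge0$ for all $j$, and $|u_j|\ge|u_k|$ whenever $|t_j|>|t_k|$. Put

$$
\Lambda=\max_{u\in\mathcal U(T)}u^\top\tilde p .
$$

The law of $(\Lambda,V)$ is the same for all parameters in $\Gamma(\beta)$. The next proof combines the Hunt–Stein device with a reflection argument of the kind used by Eaton and Perlman [7].

**Lemma 5.** *For every estimator $\check p$ and every $\varepsilon>0$,*

$$
\inf_{\theta\in\Gamma(\beta)}P_\theta(\check p^\top\tilde p>V+\varepsilon)\le P(\Lambda>V+\varepsilon).
$$

**Proof.** Fix $n$ and $d$, and write $\sigma_j^2=\sigma_{jj}$. Define a prior on $\Gamma(\beta)$ as follows. Take $G$ uniform on the signed permutation matrices. Independently, take the $\log\sigma_j$ independent and uniform on $[-M,M]$. Given these, let the entries of $(n_0\mu_0+n_1\mu_1)/n$ be independent $N(0,e^{2M}-\sigma_j^2/n)$.

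The data on variable $j$ are determined by four objects: the grand mean, the direction of the residual vector, $\log\hat\sigma_j=\log\sigma_j+\log S_j$, and $T_j$. Under the prior, the grand means are independent $N(0,e^{2M})$. Together with the residual directions, they are independent of $(G,\sigma,Z,S)$.

Replace the $\log\hat\sigma_j$ by independent uniform variables on $[-M,M]$. This changes the joint law of $G$ and the data by at most $dE|\log S_\circ|/(2M)$ in total variation, which vanishes as $M\to\infty$. It therefore suffices to bound the prior probability of the event when $\check p$ is a function of $T$ and of randomness independent of $(G,T)$.

Condition on that randomness and on $T=t$. Almost surely the $|t_j|$ are distinct and nonzero. Put $\mathcal L(x)=\prod_jf_{x_j}(t_j)$ and $y=\|\eta(t)\|+\varepsilon\|\beta\|$. If $\check p=u$, the conditional probability of the event is $H(u)/\sum_G\mathcal L(G\beta)$, where

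$$
H(u)=\sum_G\mathcal L(G\beta)\,\mathbf 1\{u^\top G\beta>y\}.
$$

Let $w$ be a coordinate vector $e_j$ or a difference $e_j-e_k$, and let $x'$ be the reflection of $x$ in $w^\perp$. Pairing $x=G\beta$ with $x'$ gives

$$
2\{H(u')-H(u)\}=\sum_G\{\mathcal L(x)-\mathcal L(x')\}\big(\mathbf 1\{u'^\top x>y\}-\mathbf 1\{u^\top x>y\}\big).
$$

By the monotone likelihood ratio and $f_b(0)=f_{-b}(0)$, the first factor has the sign of $(t^\top w)(x^\top w)$. Also

$$
u'^\top x-u^\top x=-2(u^\top w)(x^\top w)/\|w\|^2.
$$

Hence $H(u')\ge H(u)$ whenever $(u^\top w)(t^\top w)<0$.

By sign symmetry we may assume that all $t_j>0$. Finitely many such reflections first make $u$ nonnegative and then sort it in the order of $t$. So $H(u)\le H(u^*)$ for some $u^*\in\mathcal U(t)$. The conditional probability is thus at most $P(\Lambda>V+\varepsilon\mid T=t)$. Integration completes the proof. $\square$

**Lemma 6.** *Suppose that Conditions A and C hold and $R=I_d$. Then $\Lambda\le V+o_P(1)$.*

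**Proof.** Put $r=\beta-\eta(T)$. It suffices to show that $\sup_{u\in\mathcal U(T)}u^\top r\le o_P(\|\beta\|)$. Order the variables so that $|T_{j_1}|>\dots>|T_{j_d}|$, and let

$$
M=\sup_{t\ge0}\Big|\sum_j\operatorname{sgn}(T_j)\,r_j\,\mathbf 1\{|T_j|\ge t\}\Big|.
$$

For each $t$ the summands are independent, and their sum has mean zero by (4) and (11). Symmetrization with independent random signs costs a factor $2$ in $EM$. Given $T$, the symmetrized sums form a martingale in the order $j_1,j_2,\dots$. Doob's $L^2$ inequality then gives

$$
EM\le4E\|r\|\le4\|\beta\|,
$$

since $E\|r\|^2=(1-\varrho^2)\|\beta\|^2$.

For $u\in\mathcal U(T)$, the numbers $|u_{j_i}|$ are nonincreasing and satisfy $|u_{j_i}|\le i^{-1/2}$. Summation by parts over $i>k$ gives

$$
u^\top r\le\Big(\sum_{i\le k}r_{j_i}^2\Big)^{1/2}+\frac{2M}{\sqrt k}.
$$

As $k$ is arbitrary, it remains to show that, for each fixed $k$,

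$$
\sum_{i\le k}r_{j_i}^2=o_P(\|\beta\|^2). \tag{23}
$$

Suppose first that $\liminf s>0$. Write $T_\circ-B=Z_\circ+Y$. Then $EY^2\le C(1+s)/\nu$ by (13), and

$$
\eta(T_\circ)-B=(Z_\circ-E[Z_\circ\mid T_\circ])+(Y-E[Y\mid T_\circ]).
$$

The first term has bounded fourth moment, and the second has second moment at most $EY^2$. Applying (11) to the two terms gives

$$
\max_j|r_j|=O_P\big(d^{1/4}+\sqrt{d(1+s)/\nu}\big)=o_P(\|\beta\|),
$$

which proves (23).

Suppose next that $s\to0$. By (18) and (19), $\|r-\beta_{A_-}\|=o_P(\|\beta\|)$. Define $t_0$ by $d\bar F(t_0)=\min(\ell,\sqrt d)$. Then $t_0\to\infty$ by (15). The number of $j$ with $|T_j|\ge t_0$ stochastically dominates a binomial variable whose mean diverges. Hence $|T_{j_k}|\ge t_0$ with probability tending to one, and it suffices to show that

$$
\sum_j\beta_j^2\,P(t_0\le|T_j|\le\tau_-)=o(\|\beta\|^2).
$$

This is trivial if $t_0>\tau_-$. Otherwise (15) gives

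$$
1+t_0^2\ge ce^{-q(\tau_-)}/\bar F(t_0)\ge c\,\ell^2\|\beta\|^2 .
$$

Therefore $\max_jP(|T_j|\ge t_0)\le C(1+\|\beta\|^2)/t_0^2\to0$, as required. $\square$

**Proof of Theorem 3.** By Lemma 6, there are $\varepsilon_n\downarrow0$ with $P(\Lambda>V+\varepsilon_n)\to0$. Choose $\theta\in\Gamma(\beta)$ within $1/n$ of the infimum in Lemma 5. Along this sequence, $\check p^\top\tilde p\le V+o_P(1)$. Condition B holds on $\Gamma(\beta)$, so Theorem 2 and the uniform continuity of $\arccos$ give (10).

The maps $X\mapsto GWX+c$ act transitively on $\Gamma(\beta)$. For equivariant $\check p$, the law of $(\check p^\top\tilde p,V)$ is therefore constant on $\Gamma(\beta)$. This proves the last statement. $\square$

**Proof of Theorem 4.** Since $V\ge0$, (9) shows that (b) is equivalent to $\varrho\to1$. Applied on $\Gamma(\beta)$, it also shows that $\varrho\to1$ implies (c). Conversely, (c) and Theorem 3 imply that $\hat p^*$ is consistent along some sequence in $\Gamma(\beta)$, so $\varrho\to1$. It remains to prove that $\varrho\to1$ if and only if $K\to1$.

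If $s\to0$, this follows from Lemma 2. For the other cases we use

$$
s(1-K)=E\big[B^2\,\Phi\{(\tau-|B|)/\omega\}\big],\qquad s(1-\varrho^2)=E\{B-\eta(T_\circ)\}^2. \tag{24}
$$

If $s\to\infty$, then $\tau=0$ eventually, and $1-K\le C/s$. Also $\varrho\to1$ by (14).

Now let $s\to s_0\in(0,\infty)$. Then $\tau$ is bounded, $\omega\to1$ and $B$ is tight. We show that each quantity in (24) tends to zero if and only if $B\to0$ in probability.

If $B\not\to0$, then $P(\varepsilon\le|B|\le1/\varepsilon)\ge\varepsilon$ along a subsequence, for some $\varepsilon>0$. The first quantity is bounded away from zero along this subsequence. So is the second, because it is at least

$$
E\operatorname{Var}(B\mid|B|,U_\circ,S_\circ)=E\big[B^2/\cosh^2(BU_\circ)\big].
$$

If $B\to0$, the first quantity is $O(E\min(B^2,1))=o(1)$. For the second, comparison with the rule $T_\circ\mathbf 1\{|T_\circ|\ge L\}$ gives the bound

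$$
E[B^2;|T_\circ|<L]+E[(T_\circ-B)^2;|T_\circ|\ge L].
$$

For $|b|>2L$ we have $b^2P_b(|T_\circ|<L)\le4E_b(T_\circ-b)^2$. By (13), the first term is therefore at most $CL^2E\min(B^2,1)+Cs/\nu$. It tends to zero if $L\to\infty$ slowly enough. The second term then tends to zero by (16), since $\Psi+s$ is bounded. $\square$

**Proof of Proposition 5.** Let $k=\lfloor cd\rfloor$. Take $\Sigma=R$, with correlation $1/2$ between any two of the first $k$ variables and all other correlations zero. Let $\iota$ be the indicator vector of these $k$ variables. Then

$$
\lambda_{\max}(R)=(k+1)/2\le cd,\qquad \iota^\top R^{-1}\iota\le2.
$$

Set $n_0\mu_0+n_1\mu_1=0$, and consider $\beta=\sqrt d\,e_d$ and $\beta'=\beta+M\iota$, where $M\to\infty$. The first sequence has $s=1$ and $K=\Phi(\sqrt d)$, and the second has $s\to\infty$. Both satisfy Condition C and $K\to1$. Let $P$ and $P'$ be the two laws of the data. Then

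$$
E_P(dP'/dP)^2=\exp(M^2\iota^\top R^{-1}\iota)\le e^{2M^2}.
$$

Suppose that $\check p$ is consistent under $P$, so that $\varepsilon_n=P\{\angle(\check p,e_d)>\pi/4\}\to0$. Choose $M\to\infty$ with $e^{2M^2}\varepsilon_n\to0$. The Cauchy–Schwarz inequality gives $P'\{\angle(\check p,e_d)>\pi/4\}\to0$. Since the angle between $\beta'$ and $e_d$ tends to $\pi/2$, the estimator is not consistent under $P'$. $\square$

**Proof of Corollary 7.** For $0<\varepsilon<1$, the chi-squared tail bound gives $P(|S_j^2-1|>\varepsilon)\le2e^{-\nu\varepsilon^2/8}$. As $\log d=o(n)$, we have $\max_j|S_j-1|=o_P(1)$. Uniformly in $v\ne0$, the angle between $D^{1/2}v$ and $\hat D^{1/2}v$ is therefore $o_P(1)$.

Now $\operatorname{eff}(v)$ is the cosine between $D^{1/2}v$ and $\tilde p$. The first assertion thus follows from Theorem 2. The second follows from Theorem 3, applied to $\hat D^{1/2}\check b/\|\hat D^{1/2}\check b\|$.

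If the variances are comparable, then $D^{1/2}$ has bounded condition number. Hence $\angle(\hat b^*,\tilde b_{NB})\to0$ in probability if and only if $\operatorname{eff}(\hat b^*)\to1$ in probability. Theorems 2 and 4 complete the proof. $\square$

## References

[1] F. Abramovich, Y. Benjamini, D.L. Donoho, I.M. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate, Ann. Statist. 34 (2006) 584–653.

[2] Y. Benjamini, D. Yekutieli, The control of the false discovery rate in multiple testing under dependency, Ann. Statist. 29 (2001) 1165–1188.

[3] P.J. Bickel, E. Levina, Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations, Bernoulli 10 (2004) 989–1010.

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[5] L.D. Brown, E. Greenshtein, Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means, Ann. Statist. 37 (2009) 1685–1704.

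[6] J. Chen, N. Deb, N. Ignatiadis, Normal approximations in nonparametric empirical Bayes, arXiv:2605.31599, 2026.

[7] M.L. Eaton, M.D. Perlman, Reflection groups, generalized Schur functions, and the geometry of majorization, Ann. Probab. 5 (1977) 829–860.

[8] J. Fan, Y. Fan, High-dimensional classification using features annealed independence rules, Ann. Statist. 36 (2008) 2605–2637.

[9] E. Greenshtein, J. Park, Application of non parametric empirical Bayes estimation to high dimensional classification, J. Mach. Learn. Res. 10 (2009) 1687–1704.

[10] E. Greenshtein, Y. Ritov, Asymptotic efficiency of simple decisions for the compound decision problem, IMS Lecture Notes Monogr. Ser. 57 (2009) 266–275.

[11] Q. Han, C.-H. Zhang, Empirical Bayes for correlated Gaussian sequence model, arXiv:2607.03596, 2026.

[12] Yu.I. Ingster, C. Pouet, A.B. Tsybakov, Sparse classification boundaries, arXiv:0903.4807, 2009.

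[13] W. Jiang, C.-H. Zhang, General maximum likelihood empirical Bayes estimation of normal means, Ann. Statist. 37 (2009) 1647–1684.

[14] S. Jung, J.S. Marron, PCA consistency in high dimension, low sample size context, Ann. Statist. 37 (2009) 4104–4130.

[15] W. Kruskal, The monotonicity of the ratio of two noncentral t density functions, Ann. Math. Statist. 25 (1954) 162–165.

[16] Y. Liang, Y. Han, Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions, arXiv:2509.12584, 2025.

[17] H. Robbins, Asymptotically subminimax solutions of compound statistical decision problems, in: Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, pp. 131–148.

[18] M. Tamatani, I. Koch, K. Naito, Pattern recognition based on canonical correlations in a high dimension low sample size context, J. Multivariate Anal. 111 (2012) 350–367.

[19] M. Tamatani, K. Naito, I. Koch, Multi-class discriminant function based on canonical correlation in high dimension low sample size, Bull. Inform. Cybernet. 45 (2013) 67–101.

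[20] C.-H. Zhang, General empirical Bayes wavelet methods and exactly adaptive minimax estimation, Ann. Statist. 33 (2005) 54–100.

[21] Z. Zhao, S. Sugasawa, Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances, arXiv:2604.21865, 2026.
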